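# The Price of Policy Convergence in Constrained Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** In constrained reinforcement learning (C-RL), the oscillation of primal-dual methods is usually treated as a defect, and many recent algorithms are designed so that the behavioral policy itself converges. We show that this convergence has an unavoidable price. If a learner keeps its regret and its realized cumulative constraint violation below $w(n)=o(\sqrt n)$ after $n$ episodes, then on average its current policy has error at least $(\kappa-o(1))/w(n)$. The constant $\kappa$ is explicit in the Lagrange multipliers and the return variances. The learner must also switch policies at rate $w^{-2}$ and move its policy at rate $w^{-3}$. These bounds hold instance by instance, even when the model is known. We then give one algorithm that, without knowing the transition kernel, attains all three rates and converges almost surely. On generic instances it approaches the constant $\kappa$ arbitrarily closely. In particular, a policy path of finite length is possible if and only if $\sum_n w(n)^{-3}<\infty$.

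## I. Introduction

A C-RL agent maximizes an expected reward while keeping several secondary rewards above given thresholds [1]. Such an agent can be judged by the quality of the policy it is currently running, or by the totals it has actually collected. Each criterion has its own literature.

The first line of work asks for convergence of the behavioral policy. Classical primal-dual iterates oscillate, and only a mixture of past policies is guaranteed to be nearly optimal. Zheng, You and Mallada [2] proposed to remove this mismatch by stochastic approximation of the dissipative saddle flow of [3]. Last-iterate guarantees have since been obtained through optimism and regularization [4]–[7]. A related goal is small *strong* regret, in which the errors of different episodes may not cancel [8], [9].

The second line of work controls realized totals, as one must when a constraint represents energy, money or a service quota [10]. In nondegenerate allocation and knapsack problems, feedback on the remaining budget makes the cumulative loss bounded or logarithmic [11], [12]. In C-RL, the state-augmented method of [13] uses similar feedback and deliberately lets the policy keep switching. This leaves the question of how well one learner can meet both criteria.

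The key insight is that the realized constraint slack is a random walk whose drift is set by the current policy. An optimal policy has zero drift in every binding constraint. The learner can therefore correct the walk only by running policies that are not optimal.

We turn this observation into an exact trade-off. Let $\mu_i$ be the multiplier of constraint $i$, let $p_i$ be the price charged for violating it, and let $\sigma_i$ be the standard deviation of its return under the optimal policy. On generic instances, for cumulative losses between $\log n$ and $\sqrt{n/\log n}$, the best achievable trade-off is

$$
(\text{policy error})\times(\text{cumulative loss})\;=\;\frac14\Big(\sum_i\sigma_i\sqrt{\mu_i(p_i-\mu_i)}\Big)^2 .
$$

The constant is the same whether or not the transition kernel is known. We also determine how much the policy must oscillate. For example, a cumulative loss of $O(n^{1/3})$ forces a policy path of infinite length almost surely, and the exponent $1/3$ is sharp.

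The closest earlier result we know is the envy-efficiency uncertainty principle of Sinclair, Jain, Banerjee and Yu [14] for dividing a fixed budget among random arrivals. Proposition 2 is its C-RL counterpart. Related trade-offs appear in queueing [15]. The use of a band and of a verification function comes from singular control of Brownian motion [16] and from asymptotic tracking bounds [17]. The regret-violation trade-off in [18] has a different source, namely the difficulty of distinguishing two models. To our knowledge, the exact constant for C-RL, its attainment with an unknown kernel, and the laws for switching and path length are new.

*Notation:* We write $z^\pm=\max(\pm z,0)$, and $\Psi_H[z]$ for the point of an interval $H$ nearest to $z$. For policies, $\|\pi-\pi'\|=\max_s\|\pi(\cdot|s)-\pi'(\cdot|s)\|_1$. The letters $c,C$ denote positive constants that do not depend on time and may change from line to line.

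## II. Problem Formulation

We use the constrained Markov decision process (CMDP) of [2]. It has finite state and action spaces $\mathcal S,\mathcal A$, kernel $P$, discount $\gamma\in(0,1)$ and initial law $q$. The reward is $r(s,a)\in[0,1]$, and the constraint rewards are $g^i(s,a)\in[-1,1]$ for $i\in[I]$. For a stationary policy $\pi$, put

$$
V_f^\pi=(1-\gamma)\,\mathbf E_\pi\sum_{t\ge0}\gamma^tf(s_t,a_t),\qquad x_i(\pi)=V^\pi_{g^i}-h^i .
$$

The C-RL problem is

$$
V^*=\max\{V_r^\pi:\ x_i(\pi)\ge0,\ i\in[I]\}. \tag{1}
$$

By [1], this is a linear program over the polytope of occupancy measures

$$
\Lambda(P)=\Big\{\lambda\ge0:\ \sum_a\lambda(s,a)=(1-\gamma)q(s)+\gamma\sum_{s',a'}P(s|s',a')\lambda(s',a')\ \ \forall s\Big\},
$$

with objective $\langle\lambda,r\rangle$ and slacks $x_i(\lambda)=\langle\lambda,g^i\rangle-h^i$. A *multiplier* is a vector $\mu\ge0$ such that

$$
\Delta_\mu(\pi):=V^*-V_r^\pi-\mu^Tx(\pi)\ge0\quad\text{for all }\pi .
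$$

The multipliers are the $\mu$-components of the optimal dual solutions.

**Assumption 1** (Slater's condition). Some policy has $x_i(\pi)\ge\psi>0$ for all $i$.

Evaluating $\Delta_\mu$ at this policy gives $\|\mu\|_1\le1/\psi$. We fix prices with $p_i>\mu_i$ for every multiplier, for instance $p_i=2/\psi$.

The agent acts in episodes. In episode $n$ it runs a stationary policy $\pi_n$ from $s_0\sim q$, and after each step the episode ends with probability $1-\gamma$. Let $R_n$ and $G_n^i$ be $1-\gamma$ times the totals of $r$ and $g^i$ in that episode. Their conditional means are $V_r^{\pi_n}$ and $V_{g^i}^{\pi_n}$. A *learner* is any rule, possibly randomized, that chooses $\pi_n$ from the past. In our lower bounds the rule may depend on the whole CMDP.

The first criterion is the *policy error*

$$
e_n=\mathbf E\,\varepsilon(\pi_n),\qquad \varepsilon(\pi)=V^*-V_r^\pi+\sum_ip_i\,x_i(\pi)^- .
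$$

The second is the *cumulative loss*, which is regret plus priced realized violation:

$$
W_n=\mathbf E\Big[nV^*-\sum_{m\le n}R_m+\sum_ip_i(Q_n^i)^-\Big],\qquad Q_n=\sum_{m\le n}(G_m-h).
$$

**Lemma 1.** *Let $\mu$ be a multiplier and $\varphi_i(z)=\mu_iz^++(p_i-\mu_i)z^-$. Then*

$$
\varepsilon(\pi)=\Delta_\mu(\pi)+\sum_i\varphi_i(x_i(\pi)),\qquad
W_n=\sum_{m\le n}\mathbf E\Delta_\mu(\pi_m)+\sum_i\mathbf E\varphi_i(Q_n^i).
$$

*Proof:* Use $\varphi_i(z)=\mu_iz+p_iz^-$ and $\mathbf EQ_n=\sum_{m\le n}\mathbf Ex(\pi_m)$. ∎

All terms on the right are nonnegative. Hence $\varepsilon(\pi)$ vanishes exactly at optimal policies, and it is equivalent up to constants to $(V^*-V_r^\pi)^++\sum_ix_i(\pi)^-$. Thus $\sum_ne_n$ is equivalent to expected strong regret plus strong violation.

Let $\sigma_i(\pi)$ be the standard deviation of $G^i$ under $\pi$. It is continuous in $\pi$.

**Assumption 2** (Noisy returns). $\sigma_i(\pi)>0$ for all $i$ and $\pi$.

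This holds whenever $g^i$ has no zero entry. Indeed, if $G^i$ were constant, comparing episodes of lengths one and two would give $g^i(s_1,a_1)=0$.

We measure oscillation by the number of switches and by the length of the policy path:

$$
\mathrm{Sw}_N=\sum_{n<N}\mathbf 1\{\pi_{n+1}\ne\pi_n\},\qquad \mathrm{Len}_N=\sum_{n<N}\|\pi_{n+1}-\pi_n\| .
$$

An *envelope* is a positive nondecreasing sequence $w$ such that $w(n)/\sqrt n$ is eventually nonincreasing and tends to zero. A learner *meets* $w$ if $W_n\le w(n)$ for all large $n$.

## III. Key Insight from Noisy Saddle Flow Dynamics

We begin with the bilinear example $L(x,y)=xy$ of [2]. Think of $x$ as the slack of the current policy, so that the realized slack obeys $dQ=x\,dt+\sigma\,dB$ for a Brownian motion $B$. Feeding this signal to the dissipative saddle flow with gain $\alpha$ gives

$$
\begin{aligned}
dx&=-\alpha y\,dt-\tfrac\alpha\rho(x-\hat x)\,dt, & d\hat x&=\tfrac\alpha\rho(x-\hat x)\,dt,\\
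dy&=\alpha\,dQ-\tfrac\alpha\rho(y-\hat y)\,dt, & d\hat y&=\tfrac\alpha\rho(y-\hat y)\,dt .
\end{aligned}
$$

Starting from zero, we have $y+\hat y=\alpha Q$ at all times. The noiseless system is asymptotically stable [3], so the noisy one has a stationary Gaussian law. Under that law, Itô's formula for $Q^2$ gives $\mathbf E[xQ]=-\sigma^2/2$, and therefore

$$
(\mathbf Ex^2)^{1/2}(\mathbf EQ^2)^{1/2}\ge\sigma^2/2 . \tag{2}
$$

No choice of $\alpha$ and $\rho$ makes both factors small. The same obstruction applies to every learner, even one that knows its horizon.

**Proposition 2.** *Let Assumptions 1 and 2 hold, and let some multiplier be nonzero. There is $c>0$ such that, for every learner and all $1\le m\le N$,*

$$
W_N+\sum_{n=N-m+1}^Ne_n\ge c\sqrt m .
$$

*If the policies are chosen independently of the executed episodes, then $W_N\ge c\sqrt N$.*

*Proof:* See Appendix A.

Hence $e_n\to0$ forces $W_n\to\infty$. Taking $m$ to be a small multiple of $N^{2a}$ shows that $e_n=O(n^{-a})$ forces $W_n=\Omega(n^a)$ for $0<a\le1/2$. The last statement covers methods trained only on a generative model, such as that of [2].

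We next identify the constant. For a multiplier $\mu$ and a vector $\sigma\in\mathbb R^I_{\ge0}$, define

$$
\theta_i=\sqrt{\mu_i(p_i-\mu_i)},\qquad \kappa(\sigma)=\frac14\Big(\sum_i\theta_i\sigma_i\Big)^2 .
$$

Let $\sigma_i^*$ be the minimum of $\sigma_i(\pi)$ over optimal policies, and put $\kappa^*=\kappa(\sigma^*)$.

**Theorem 3** (Price of convergence). *Let Assumptions 1 and 2 hold, and let $\mu\ne0$ be a multiplier. Every learner that meets an unbounded envelope $w$ satisfies*

$$
\sum_{n\le N}e_n\ge(\kappa^*-o(1))\sum_{n\le N}\frac1{w(n)} .
$$

*In particular, $\limsup_ne_nw(n)\ge\kappa^*$ and $w(N)\sum_{n\le N}e_n\ge(\kappa^*-o(1))N$.*

*Proof:* See Appendix B.

For instance, logarithmic cumulative loss at all times forces strong regret plus strong violation of order at least $N/\log N$. The policy must also keep moving.

**Theorem 4** (Necessity of oscillation). *Let Assumptions 1 and 2 hold, and let some multiplier be nonzero. If a learner meets an envelope $w$, then for some $c>0$ and all large $N$,*

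$$
\mathbf E\,\mathrm{Sw}_N\ge c\sum_{n\le N}w(n)^{-2},\qquad \mathbf E\,\mathrm{Len}_N\ge c\sum_{n\le N}w(n)^{-3}.
$$

*If $\sum_nw(n)^{-3}=\infty$, then $\mathrm{Len}_\infty=\infty$ almost surely.*

*Proof:* See Appendix C.

When the multiplier is not unique, oscillation typically does not help. This is the C-RL form of a degeneracy effect known in revenue management [19].

**Proposition 5.** *Let Assumption 1 hold. Suppose that $\mu,\mu'$ are multipliers and that $(\mu'-\mu)^TG$ has positive variance under every policy. Then every learner has $W_n\ge c\sqrt n$.*

*Proof:* See Appendix A.

A fixed optimal policy already has $e_n=0$ and $W_n=O(\sqrt n)$. We therefore turn to instances with a unique multiplier.

## IV. An Optimal Learning Algorithm for C-RL

The learner now knows $r,g,h,q,\gamma,p$ but not $P$. Fix an envelope with

$$
w(n)/\log n\to\infty,\qquad w(n)^2\log n/n\to0, \tag{3}
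$$

and a parameter $\delta\in(0,1]$. Choose a nondecreasing sequence $\omega_n\to\infty$ that grows so slowly that $\omega_{n^2}\le2\omega_n$ and $\omega_n\log n=o(w(n))$.

The algorithm leaves the slack alone while it lies in a band, and otherwise steers it back to the nearest edge. It plays the uniform policy for $n_0=3$ episodes and then works in batches. Batch $k$ consists of the episodes $n_k<n\le n_{k+1}=n_k+b_k$, where

$$
w_k=w(n_k),\quad b_k=\lceil\delta w_k^2\rceil,\quad \eta_k=\omega_{n_k}^{-1/(|\mathcal S|+3)},\quad \zeta_k=\min\{\tfrac12,\ \omega_{n_k}/n_k\}.
$$

In every episode, the first transition observed out of each pair $(s,a)$ is recorded. Let $\hat P$ be the empirical kernel after $n_k$ episodes, with a self-loop at pairs that have no record. The policy of batch $k$ is computed in four steps.

1. **Support.** Let $\mathcal N$ be the set of $\lambda\in\Lambda(\hat P)$ at which $\langle\lambda,r\rangle-\sum_ip_ix_i(\lambda)^-$ is within $\eta_k^{1/2}$ of its maximum. Put
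$$
\hat B=\{(s,a):\max_{\mathcal N}\lambda(s,a)>\eta_k^{1/4}\},\qquad \hat J=\{i:\max_{\mathcal N}x_i(\lambda)\le\eta_k^{1/4}\}.
$$

2. **Policies with prescribed drift.** For $u\in\mathbb R^{\hat J}$, maximize
$$
\sum_{(s,a)\in\hat B}\log\lambda(s,a)+\sum_{i\notin\hat J}\log x_i(\lambda)
$$
over those $\lambda\in\Lambda(\hat P)$ that are supported on $\hat B$ and satisfy $x_i(\lambda)=u_i$ for $i\in\hat J$. Let $\hat\pi_u$ be the policy of the maximizer, taken uniform at states of zero mass.

3. **Band feedback.** Let $\hat\mu$ minimize $\max_{\lambda\in\Lambda(\hat P)}[\langle\lambda,r\rangle+\mu^Tx(\lambda)]$ over $0\le\mu\le p$. Put $\hat\theta_i=\sqrt{\hat\mu_i(p_i-\hat\mu_i)}$, and let $\hat\sigma_i$ be the standard deviation of $G^i$ under $\hat P$ and $\hat\pi_0$. For $i\in\hat J$ define
$$
\hat H_i=\frac{2\hat\sigma_i}{\hat\theta_i\sum_{j\in\hat J}\hat\theta_j\hat\sigma_j}\,[-\hat\mu_i,\ p_i-\hat\mu_i]. \tag{4}
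$$
Let $u_i$ be $(\Psi_{w_k\hat H_i}[Q^i_{n_k}]-Q^i_{n_k})/b_k$, clipped to $[-w_k^{-1/2},w_k^{-1/2}]$.

4. **Exploration.** Let $\mathcal R$ be the set of states reachable from $\operatorname{supp}q$ by steps with $\hat\pi_u(a|s)\ge\eta_k$ and $\hat P(s'|s,a)>0$. On $\mathcal R$, play $(1-\zeta_k)\hat\pi_u+\zeta_k\,\mathrm{Unif}(\mathcal A)$. Elsewhere, play uniformly.

If any of these objects is undefined, the batch uses the uniform policy.

**Theorem 6.** *Let Assumptions 1 and 2 hold, let the multiplier be unique, and let $w$ satisfy (3). There is an optimal policy $\pi^\circ$ such that the algorithm has the following properties.*

1. *$\pi_n\to\pi^\circ$ almost surely.*
2. *$\limsup_ne_nw(n)\le\kappa(\sigma(\pi^\circ))$.*
3. *$\limsup_nW_n/w(n)\le1+\chi(\delta)$, where $\chi(\delta)\to0$ as $\delta\to0$.*
4. *$\mathrm{Sw}_N\le C_\delta\sum_{n\le N}w(n)^{-2}$ and $\mathbf E\,\mathrm{Len}_N\le C_\delta\sum_{n\le N}w(n)^{-3}$.*

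*Proof:* See Appendix D.

If $\mu=0$, then $\kappa=0$ and there is no price. Otherwise the upper and lower bounds combine as follows.

**Theorem 7** (The optimal trade-off). *Under the hypotheses of Theorem 6, suppose that $\mu\neq0$, and consider the learners that meet $w$.*

1. *The optimal orders of $\sum_{n\le N}e_n$, $\mathbf E\,\mathrm{Sw}_N$ and $\mathbf E\,\mathrm{Len}_N$ are $\sum_{n\le N}w(n)^{-j}$ for $j=1,2,3$ respectively. One learner attains all three.*
2. *A policy path of almost surely finite length is achievable if and only if $\sum_nw(n)^{-3}<\infty$.*
3. *If the optimal occupancy measure is unique, the infimum of $\limsup_ne_nw(n)$ equals $\kappa^*$.*

*Proof:* The lower bounds are Theorems 3 and 4. For the upper bounds, fix $\epsilon>0$ and run the algorithm with envelope $w/(1+\epsilon)$ and with $\chi(\delta)<\epsilon$. It meets $w$, and $\limsup e_nw(n)\le(1+\epsilon)\kappa(\sigma(\pi^\circ))$. If the optimal occupancy measure is unique, all optimal policies agree on the states they visit, so $\sigma(\pi^\circ)=\sigma^*$. ∎

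Both uniqueness conditions are generic. The value $V^*$ is convex in $r$ and concave in $h$, and the two conditions say that it is differentiable in $r$ and in $h$. They therefore hold for almost every $(r,h)$ that satisfies Assumption 1.

## V. Examples

Consider one state and two actions, with $r=(1,0)$, $g=(-1,1)$, $h=0$ and $p=1$. The optimal policy is uniform, $\mu=1/2$, and $\sigma^2=1-\gamma$. Lemma 1 gives

$$
e_n=\mathbf E|\pi_n(1)-\tfrac12|=\tfrac12\mathbf E|x(\pi_n)|,\qquad W_n=\tfrac12\mathbf E|Q_n|,\qquad \kappa^*=\frac{1-\gamma}{16}.
$$

The best value of $\mathbf E|x|\cdot\mathbf E|Q|$, in the sense of Theorem 7, is thus $0.25\,\sigma^2$. For the Gaussian model of Section III, inequality (2) gives at least $0.318\,\sigma^2$. In that model, linear feedback misses the optimal constant for every choice of gains.

For any instance covered by all three parts of Theorem 7, the optimal values are as follows.

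| Cumulative loss $w(n)$ | Policy error | Order of $\mathbf E\,\mathrm{Sw}_N$ | Order of $\mathbf E\,\mathrm{Len}_N$ |
|---|---|---|---|
| $\log^2n$ | $\kappa^*/\log^2n$ | $N/\log^4N$ | $N/\log^6N$ |
| $n^a$, $0<a<1/3$ | $\kappa^*n^{-a}$ | $N^{1-2a}$ | $N^{1-3a}$ |
| $n^{1/3}$ | $\kappa^*n^{-1/3}$ | $N^{1/3}$ | $\log N$ |
| $n^a$, $1/3<a<1/2$ | $\kappa^*n^{-a}$ | $N^{1-2a}$ | bounded |

## VI. Conclusion

Policy oscillation in C-RL is the feedback that keeps realized constraints in check. We determined how much of it a given cumulative loss requires, and gave a learning algorithm that uses no more. The trade-off concerns realized violation, with the positive part taken before the expectation. The algorithm is model-based, and its guarantees are asymptotic and instance-dependent. The exact constant remains open when the optimal occupancy measure is not unique, and outside the range (3).

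## Appendix

Let $\mathcal F_n$ be generated by the first $n$ episodes and all of the learner's internal randomness, including any simulator samples. Put $Y_n=G_n-h$ and $x_n=x(\pi_n)=\mathbf E[Y_n|\mathcal F_{n-1}]$. Episode lengths are geometric, so $\|Y_n\|$ has a finite exponential moment, uniformly over policies. We also use the standard fact that occupancy measures are Lipschitz in the policy and in the rows of the kernel that the policy visits.

### A. Proofs of Propositions 2 and 5

**Lemma 8.** *Suppose that $a^TG$ has positive variance under every policy. Let $M=\sum_{n=t+1}^{t+m}\pm a^T(Y_n-x_n)$, with deterministic signs. There are $c_1,c_2>0$, depending only on $a$ and the CMDP, such that*

$$
\mathbf P(|M|\ge c_1\sqrt m\mid\mathcal F_t)\ge c_2 .
$$

*Proof:* The policy set is compact, so the variances are bounded below and $\mathbf E[M^2|\mathcal F_t]\ge cm$. Burkholder's inequality gives $\mathbf E[M^4|\mathcal F_t]\le Cm^2$. Apply the Paley–Zygmund inequality to $M^2$. ∎

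For Proposition 2, choose $i$ with $\mu_i>0$, so that $|z|\le C\varphi_i(z)$. Write

$$
Q_N^i=Q^i_{N-m}+M+\sum_{n>N-m}x_n^i .
$$

If $Z$ is $\mathcal F_{N-m}$-measurable, Jensen's inequality gives $\mathbf E|Z|\le\mathbf E|Z+M|$, and hence $\mathbf E|M|\le2\mathbf E|Z+M|$. With $Z=Q^i_{N-m}$, Lemmas 8 and 1 yield

$$
c\sqrt m\le\mathbf E|Q_N^i|+\sum_{n>N-m}\mathbf E|x^i_n|\le C\Big(W_N+\sum_{n>N-m}e_n\Big).
$$

If all policies are $\mathcal F_0$-measurable, take instead $m=N$ and $Z=\sum_{n\le N}x_n^i$. ∎

For Proposition 5, put $a=\mu'-\mu$. Then $a^Tx(\pi)=\Delta_\mu(\pi)-\Delta_{\mu'}(\pi)$, so $\mathbf E|\sum_{m\le n}a^Tx_m|\le2W_n$ by Lemma 1. If $a_i\ne0$, one of $\mu_i,\mu_i'$ is positive, so $\mathbf E|Q_n^i|\le CW_n$. Thus

$$
\mathbf E\Big|\sum_{m\le n}a^T(Y_m-x_m)\Big|\le CW_n ,
$$

and Lemma 8 bounds the left side below by $c\sqrt n$. ∎

### B. Proof of Theorem 3

In this proof $i$ ranges over the indices with $\mu_i>0$. Write $\sigma_i=\sigma_i^*$ and $\Theta=\sum_i\theta_i\sigma_i$. For $t>0$, define a convex function $f_i$ by

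$$
f_i''(z)=\frac2{\sigma_i^2}\big(t\sigma_i\theta_i-t^2\varphi_i(z)\big)^+,\qquad f_i'(-\infty)=-\mu_i,\qquad f_i(0)=0 .
$$

The graph of $f_i''$ is a triangle of area $\theta_i^2\big(\frac1{\mu_i}+\frac1{p_i-\mu_i}\big)=p_i$. Hence $-\mu_i\le f_i'\le p_i-\mu_i$, which gives

$$
f_i'(z)\,x\ge-\varphi_i(x),\qquad |f_i(z)|\le C\varphi_i(z).
$$

Moreover $f_i''\le Ct$, and $f_i''$ is $Ct^2$-Lipschitz. These constants do not depend on $t$.

Fix $\epsilon\in(0,1)$. By continuity and compactness, there is $C_\epsilon$ such that

$$
\sigma_i(\pi)^2\ge\sigma_i^2-\epsilon-C_\epsilon\,\varepsilon(\pi)\quad\text{for all }\pi .
$$

Taylor's formula and the uniform bound on third moments now give

$$
\begin{aligned}
\mathbf E[f_i(Q_n^i)-f_i(Q_{n-1}^i)\mid\mathcal F_{n-1}]\ \ge\ &-\varphi_i(x_n^i)+t\sigma_i\theta_i-t^2\varphi_i(Q^i_{n-1})\\
&-Ct\big(\epsilon+C_\epsilon\varepsilon(\pi_n)\big)-Ct^2 .
\end{aligned}
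$$

Put $F_n=\sum_i\mathbf Ef_i(Q_n^i)$, so that $|F_n|\le CW_n$. Summing over $i$ and using Lemma 1, we obtain

$$
(1+CC_\epsilon t)\,e_n\ge\Theta t-t^2W_{n-1}-C\epsilon t-Ct^2-(F_n-F_{n-1}). \tag{5}
$$

Let $N_j=\lceil(1+\epsilon)^j\rceil$. On the block $N_j<n\le N_{j+1}$, put $\bar w=w(N_{j+1})$ and choose $t=\Theta/(2\bar w)$. For large $j$,

$$
\Theta t-t^2W_{n-1}\ge\frac{\Theta^2}{4\bar w}=\frac{\kappa^*}{\bar w}.
$$

Sum (5) over the block. The telescoping term is $O(\bar w)$, which is $o((N_{j+1}-N_j)/\bar w)$ because $w(n)^2=o(n)$. Also $t\to0$, and $\bar w\le(1+\epsilon)w(n)$ throughout the block. For all large $j$ it follows that

$$
\sum_{N_j<n\le N_{j+1}}e_n\ge(\kappa^*-C\epsilon)\sum_{N_j<n\le N_{j+1}}\frac1{w(n)} .
$$

Now sum over blocks. The series $\sum1/w(n)$ diverges, so the initial blocks are negligible. Since $1/w$ is nonincreasing, the last incomplete block carries a fraction $O(\epsilon)$ of $\sum_{n\le N}1/w(n)$. Letting $\epsilon\to0$ completes the proof. ∎

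### C. Proof of Theorem 4

Fix $i$ with $\mu_i>0$ and drop it from the notation. By Lemma 1, $\mathbf E|Q_n|\le Cw(n)$ for large $n$.

Fix a large $K$. Starting from a large $t_0$, define blocks by $t_{k+1}=t_k+2m_k$, where $m_k=\lceil Kw(t_k)^2\rceil$. Since $m_k=o(t_k)$, we may assume that $w(t_{k+1})\le2w(t_k)$. Consider the second difference

$$
D_k=Q_{t_k+2m_k}-2Q_{t_k+m_k}+Q_{t_k}=M_k+\sum_{j=1}^{m_k}(x_{t_k+m_k+j}-x_{t_k+j}), \tag{6}
$$

where $M_k$ is a signed martingale sum as in Lemma 8. Define the events

$$
U_k=\{|M_k|\ge c_1\sqrt{m_k}\},\qquad V_k=\{|D_k|>\tfrac12c_1\sqrt{m_k}\}.
$$

Then $\mathbf P(U_k|\mathcal F_{t_k})\ge c_2$. Markov's inequality gives $\mathbf P(V_k)\le C/\sqrt K$, with $C$ independent of $K$.

On $U_k\setminus V_k$, the sum in (6) has modulus at least $c_1\sqrt{m_k}/2$. Each of its $m_k$ terms is at most $C$ times the length of the policy path in the block. On this event the block therefore contains a switch, and its path length is at least $c_Ka_k$, where $a_k=1/w(t_k)$.

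For large $K$ the event has probability at least $c_2/2$. The sums of $w(n)^{-2}$ and $w(n)^{-3}$ over block $k$ are at most $C_K$ and $C_Ka_k$ respectively. Since $a_k$ is nonincreasing, summing over complete blocks proves both bounds in expectation.

Suppose now that $\sum w(n)^{-3}=\infty$, so that $A_j=\sum_{k\le j}a_k\to\infty$. The martingale

$$
\sum_{k\le j}a_k\big(\mathbf 1_{U_k}-\mathbf P(U_k|\mathcal F_{t_k})\big)
$$

has variance $O(A_j)$. Hence $\sum_{k\le j}a_k\mathbf 1_{U_k}\ge c_2A_j/2$ with probability tending to one. By Markov's inequality, $\sum_{k\le j}a_k\mathbf 1_{V_k}\le c_2A_j/4$ with probability at least $1-C/\sqrt K$. When both hold, $\mathrm{Len}_\infty\ge c_Kc_2A_j/4$. Let $j\to\infty$ and then $K\to\infty$. ∎

### D. Proof of Theorem 6

We use two classical facts. A solvable linear program has a strictly complementary pair of primal and dual optimal solutions [20]. A convex piecewise linear function on a polytope exceeds its minimum by at least a constant times the distance to its set of minimizers [21].

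Let $B$ be the union of the supports of the optimal occupancy measures, and let $S_B$ be the set of states appearing in $B$. Let $J$ be the set of constraints that are tight at every optimum. Strict complementarity and uniqueness of $\mu$ give $J=\{i:\mu_i>0\}$. They also give a vector $v$ such that

$$
r(s,a)+\mu^Tg(s,a)+\gamma\sum_{s'}P(s'|s,a)v(s')-v(s)\ \begin{cases}=0,&(s,a)\in B,\\<0,&(s,a)\notin B.\end{cases} \tag{7}
$$

In particular, $\Delta_\mu(\pi)=0$ whenever the occupancy measure of $\pi$ is supported on $B$.

Let $\pi^\circ$ be the output of Step 2 for the data $(P,B,J)$ and $u=0$. It is optimal, and $x_i(\pi^\circ)>0$ for $i\notin J$. From now on $\sigma_i=\sigma_i(\pi^\circ)$ and $\Theta=\sum_i\theta_i\sigma_i$. For $i\in J$, let $H_i$ be the interval (4) computed from $\mu$ and $\sigma$.

Call a pair $(s,a)$ *reachable* if some policy visits it. Call $\hat P$ *$\eta$-accurate* if every reachable pair has a record and satisfies $\|\hat P(\cdot|s,a)-P(\cdot|s,a)\|_1\le\eta$. Let $\beta$ be the largest of these errors over $B$.

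**Lemma 9.** *Let $k$ be large and let $\hat P$ be $\eta_k$-accurate. Then $\hat B=B$ and $\hat J=J$, and the policy $\pi$ of batch $k$ satisfies*

$$
\|\pi-\pi^\circ\|\le C(\|u\|+\beta+\zeta_k),\qquad \Delta_\mu(\pi)\le C\zeta_k,\qquad |x_i(\pi)-u_i|\le C(\beta+\zeta_k)\quad(i\in J).
$$

*The endpoints of $\hat H_i$ tend to those of $H_i$ as $k\to\infty$, uniformly over such $\hat P$.*

*Proof:* The polytopes $\Lambda(P)$ and $\Lambda(\hat P)$ are within Hausdorff distance $C\eta_k$. So every optimal occupancy measure is within $C\eta_k$ of $\mathcal N$. Conversely, by [21], every point of $\mathcal N$ is within $C\eta_k^{1/2}$ of an optimal occupancy measure. The threshold $\eta_k^{1/4}$ therefore identifies $B$ and $J$.

The set $S_B$ contains $\operatorname{supp}q$ and is closed under transitions from $B$, for both $P$ and $\hat P$. The equality constraints in Step 2 thus reduce to the flow equations on $S_B$ and the equations $x_i=u_i$ for $i\in J$.

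We claim that their rows are linearly independent when $\hat P=P$. A dependence is a pair $(\nu,\phi)$, with $\nu$ supported on $J$ and $\phi$ on $S_B$, such that

$$
\nu^Tg(s,a)=\phi(s)-\gamma\sum_{s'}P(s'|s,a)\phi(s')\quad\text{on }B .
$$

By (7), the pair $(\mu+t\nu,v+t\phi)$ is dual feasible for small $|t|$ and complementary to the primal optima. Uniqueness of $\mu$ forces $\nu=0$. Then $\|\phi\|_\infty\le\gamma\|\phi\|_\infty$, so $\phi=0$, which proves the claim.

The objective in Step 2 has a negative definite Hessian, so its optimality system is nonsingular. By the implicit function theorem, $\hat\pi_u$ exists and $\|\hat\pi_u-\pi^\circ\|\le C(\|u\|+\beta)$. This policy visits only pairs in $B$. Hence $\Delta_\mu(\hat\pi_u)=0$ and $|x_i(\hat\pi_u)-u_i|\le C\beta$. For large $k$ we have $\mathcal R=S_B$, so Step 4 changes the policy by at most $2\zeta_k$.

Finally, the function minimized in Step 3 converges uniformly to the true dual function, whose only minimizer is $\mu$. Thus $\hat\mu\to\mu$, and $\hat\sigma\to\sigma$ by continuity. ∎

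**Lemma 10.** *Let $\mathcal G_k$ be the event that, at the start of batch $k$, $\hat P$ is $\eta_k$-accurate and $\beta\le C_0\sqrt{\log n_k/n_k}$. For a suitable $C_0$, we have $\mathbf P(\mathcal G_k^c)=O(n_k^{-20})$.*

*Proof:* Whatever the past, an episode of batch $j$ records a given reachable pair with probability at least $c\,\eta_j^{|\mathcal S|}\zeta_j$. To see this, take a path from $\operatorname{supp}q$ to the pair, and consider its last state in $\mathcal R$. That state can be reached in fewer than $|\mathcal S|$ steps, using actions of probability at least $\eta_j/2$. The next action on the path has probability at least $\zeta_j/|\mathcal A|$, and all later actions are chosen uniformly.

Put $n=n_k$ and sum this bound over the episodes between $\sqrt n$ and $n$. In their batches $\omega_{n_j}\ge\omega_n/4$ and $\eta_j\ge\eta_k$, so the sum is at least $c\,\eta_k^{-3}\log n$. By the Chernoff bound, every reachable pair has at least half this many records, with probability $1-O(n^{-21})$.

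The successive records of a pair are independent draws from $P(\cdot|s,a)$. By Hoeffding's inequality, with probability $1-O(n^{-21})$, the first $m$ records have empirical error at most $C\sqrt{\log n/m}$, simultaneously for all pairs and all $m\le n$. The error of $\hat P$ is then at most $C\eta_k^{3/2}\le\eta_k$.

By a union bound, all batches starting in $[n/4,n]$ are accurate with probability $1-O(n^{-20})$. By Lemma 9, an episode of an accurate batch records each pair in $B$ with conditional probability at least $c$. Azuma's inequality then gives at least $cn$ records of each such pair, up to an exponentially small probability. The bound on $\beta$ follows. ∎

**Lemma 11.** *Let $H$ be a compact interval of length $\ell>0$, let $s>0$, and let $\xi$ be standard normal. The Markov chain $z\mapsto\Psi_H[z]+s\xi$ is uniformly ergodic. Under its stationary law $\nu_s$, the overshoot $d=z-\Psi_H[z]$ satisfies*

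$$
\mathbf Ed^+=\mathbf Ed^-\le\frac{s^2}{2\ell},\qquad \mathbf E|d|\le s .
$$

*For Lipschitz $\varphi$, we have $\int\varphi\,d\nu_s\to\ell^{-1}\int_H\varphi$ as $s\to0$.*

*Proof:* Uniform ergodicity follows from Doeblin's condition, because $H$ is compact. Put $y=\Psi_H[z]$. In stationarity, $z$ has the law of $y+s\xi$ with $\xi$ independent of $y$. Thus $|d|$ is stochastically dominated by $s|\xi|$.

Comparing means gives $\mathbf Ed^+=\mathbf Ed^-=:m$. Comparing second moments about the midpoint of $H$ gives $2\ell m+\mathbf Ed^2=s^2$, so $m\le s^2/(2\ell)$. Moreover,

$$
\mathbf Ed^2\le2m\sqrt s+s^2\,\mathbf E[\xi^2;|\xi|>s^{-1/2}]=o(s^2),
$$

and hence $m\sim s^2/(2\ell)$.

Choose $f$ with $f''=\varphi\circ\Psi_H$. Expanding $\mathbf Ef(z)-\mathbf Ef(y)$ once with $z=y+d$ and once with $y+s\xi$ gives

$$
m\int_H\varphi+O(\mathbf Ed^2)=\frac{s^2}2\,\mathbf E\varphi(y)+O(s^3).
$$

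Divide by $s^2/2$ and use $\mathbf E|z-y|\le s$. ∎

We now prove the theorem in four steps.

*Step 1: The scaled slack is bounded in $L^2$.* Fix $i\in J$ and drop it from the notation. Put $z_k=Q_{n_k}/w_k$. On $\mathcal G_k$, Lemma 9 and (3) give

$$
Q_{n_{k+1}}=Q_{n_k}+b_k\big(u+o(1/w_k)\big)+M_k . \tag{8}
$$

Here $M_k$ is a sum of $b_k$ conditionally independent and identically distributed centered variables of variance $\sigma^2+o(1)$. Both error terms are uniform on $\mathcal G_k$.

Fix a large $K$, and put $N=n_K$ and $\bar w=w_K$. Let $k_0$ be the first index with $n_{k_0}\ge\sqrt N$, and let $\mathcal E_k=\bigcap_{k_0\le j\le k}\mathcal G_j$. Lemma 10 gives $\mathbf P(\mathcal E_K^c)=O(N^{-9})$. Since $\mathbf E\|Q_n\|^4\le Cn^4$, this event contributes $o(1)$ to $\mathbf E\|Q_n\|^2$ for every $n\le2N$.

On $\mathcal G_k$ we have $\hat H\subset[-A,A]$ for a constant $A$. The definition of $u$ then implies

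$$
Q_{n_k}+b_ku\le\max\{Aw_k,\ Q_{n_k}-b_kw_k^{-1/2}\}.
$$

Also $\mathbf E[e^{M_k/\bar w}|\mathcal F_{n_k}]\le e^{Cb_k/\bar w^2}$. Put $m_k=\mathbf E[e^{Q_{n_k}/\bar w};\mathcal E_{k-1}]$. For $k_0\le k<K$, equation (8) gives

$$
m_{k+1}\le e^{-b_k/(2\bar w^{3/2})}m_k+C,\qquad m_{k_0}\le e^{C\sqrt N/\bar w}.
$$

Iterating, we obtain

$$
m_K\le\exp\Big(\frac{C\sqrt N}{\bar w}-\frac N{4\bar w^{3/2}}\Big)+C\sum_{k_0<k\le K}\exp\Big(-\frac{N-n_k}{2\bar w^{3/2}}\Big).
$$

Since $\bar w\le\sqrt N$, the first term tends to zero. The terms with $n_k<N/2$ sum to at most $CNe^{-N^{1/4}/4}$. For $n_k\ge N/2$ we have $b_k\ge\delta\bar w^2/2$, so the remaining terms decay geometrically. Thus $m_K$ is bounded. The same argument applies to $-Q$, and so $\sup_K\mathbf Ez_K^2<\infty$.

*Step 2: The scaled slack converges in law.* In units of $w_k$, the clipping level is $b_kw_k^{-3/2}\to\infty$. We also have $w_{k+1}/w_k\to1$. Step 1, Lemma 9 and (8) therefore give

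$$
z_{k+1}=\Psi_H[z_k]+M_k/w_k+o_{\mathbf P}(1).
$$

By the Berry–Esseen theorem, the conditional law of $M_k/w_k$ tends to $N(0,\delta\sigma^2)$, uniformly on $\mathcal G_k$.

Let $T$ be the transition operator of Lemma 11 with $s=\sigma\sqrt\delta$. It preserves bounded Lipschitz functions. For such a function $f$ and any fixed $j$, it follows that

$$
\mathbf Ef(z_{k+j})-\mathbf E(T^jf)(z_k)\to0 .
$$

Since $T^jf\to\int f\,d\nu_s$ uniformly, the law of $z_k$ tends to $\nu_s$. By Step 1, the expectations of all Lipschitz functions converge as well.

*Step 3: Policy error and cumulative loss.* The interval $H_i$ has length $\ell_i=2\sigma_ip_i/(\theta_i\Theta)$, and $\varphi_i$ equals $2\sigma_i\theta_i/\Theta$ at both of its endpoints. Hence

$$
\frac{p_i\sigma_i^2}{2\ell_i}=\frac{\sigma_i\theta_i\Theta}4,\qquad \frac1{\ell_i}\int_{H_i}\varphi_i=\frac{\sigma_i\theta_i}\Theta . \tag{9}
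$$

On $\mathcal G_k$, for large $k$, the batch policy $\pi$ has $x_i(\pi)\ge c$ for all $i\notin J$. Clipping can only decrease $\varphi_i(u_i)$. Lemmas 1 and 9 thus give

$$
w_k\,\varepsilon(\pi)\le\frac1\delta\sum_{i\in J}\varphi_i\big(\Psi_{H_i}[z_k^i]-z_k^i\big)+o(1).
$$

The complement of $\mathcal G_k$ is negligible by Lemma 10. By Step 2, Lemma 11 and (9),

$$
\limsup_ne_nw(n)\le\sum_{i\in J}\frac{p_i\sigma_i^2}{2\ell_i}=\frac{\Theta^2}4 .
$$

This is claim 2.

For claim 3, we bound the terms of $W_n$ in Lemma 1, for $n$ in batch $K$.

- Lemmas 9 and 10 give $\sum_{m\le n}\mathbf E\Delta_\mu(\pi_m)=O(\omega_n\log n)=o(w(n))$.
- Let $i\notin J$. On $\mathcal E_K$ the total drift of $Q_n^i$ is at least $cn$, and its martingale part has second moment $O(n)$. Hence $\mathbf E\varphi_i(Q_n^i)=p_i\mathbf E(Q_n^i)^-=O(1)$.
- Let $i\in J$. The expected drift and the expected noise within the batch are each at most $(\sigma_i\sqrt\delta+o(1))w_K$ in modulus. Hence $\mathbf E|Q_n^i-Q^i_{n_K}|\le(2\sigma_i\sqrt\delta+o(1))w_K$.

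Writing $\nu^i$ for the limit law of $z_k^i$, we conclude that

$$
\limsup_n\frac{W_n}{w(n)}\le\sum_{i\in J}\Big(\int\varphi_i\,d\nu^i+2p_i\sigma_i\sqrt\delta\Big).
$$

By Lemma 11 and (9), the right side tends to $1$ as $\delta\to0$, unless $J$ is empty, in which case it is zero.

*Step 4: Convergence and oscillation.* By the Borel–Cantelli lemma, almost surely $\mathcal G_k$ holds for all large $k$. Since $|u_i|\le w_k^{-1/2}$, Lemma 9 gives claim 1.

Step 1 gives $\mathbf E[\|u\|;\mathcal G_k]\le C_\delta/w_k$. The policy of batch $k$ is therefore at expected distance at most $C_\delta/w_k$ from $\pi^\circ$. The policy changes only between batches, so

$$
\mathrm{Sw}_N\le\#\{k:n_k<N\},\qquad \mathbf E\,\mathrm{Len}_N\le C_\delta\sum_{k:\,n_k<N}\frac1{w_k}.
$$

A complete batch contributes at least $c\delta$ to $\sum w(n)^{-2}$ and at least $c\delta/w_k$ to $\sum w(n)^{-3}$. Claim 4 follows. ∎
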